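# What a Drafter Must Know: Tight Bounds for Speculative Decoding with Limited Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative decoding depends on two resources: the number of tokens the verifier can check at once, and what the drafter knows about the target model. Existing speed limits vary the first and hold the second fixed. We ask how fast decoding can be if the drafter receives only $m$ bits about the target, computed in an arbitrary way. In the branching random walk model of Pankratov and Alistarh, we answer this up to an additive constant. Let $\mu$ be the target's entropy, $\mu_{CE}$ the cross-entropy of the unaided drafter, and $D=\mu_{CE}-\mu$. The best deterministic draft tree with $P\ge m$ nodes yields $\log(m)/\mu+\log(P/m)/\mu_{CE}+O(1)$ tokens per iteration. The best lossless stochastic scheme with $K$ draft chains yields $\log(m)/\mu+\log(K)/D+O(1)$. In both cases, the advice multiplies the effective capacity of the verifier by $m^{D/\mu}$. We also determine how the optimal drafter's loss grows with depth. For deterministic drafters with no other source of information, we show that remembering earlier messages gains only a constant.

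## 1 Introduction

In speculative decoding (Leviathan et al., 2023; Chen et al., 2023), a cheap **drafter** proposes continuations of a text and a large **verifier** checks them in parallel. Many successful drafters receive help from the target model. Medusa (Cai et al., 2024) and EAGLE (Li et al., 2024), for example, start each iteration from hidden states that the target computed before the next tokens were sampled.

Pankratov and Alistarh (2025) studied the limits of the method by modeling the target as a tree of i.i.d. next-token distributions. They showed that a deterministic drafter that knows the whole tree obtains $(1+o(1))\log(P)/\mu$ tokens from $P$ verifier slots. For a drafter that has only its own predictions, they gave a lower bound with the cross-entropy $\mu_{CE}$ in place of the entropy $\mu$. Stochastic drafting lies outside their analysis. With full knowledge it has no logarithmic limit, since a chain sampled from the target is always accepted.

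A drafter that reads a hidden state lies between these extremes. This raises a question that, to our knowledge, has not been studied: *what is the best speedup attainable from an $m$-bit summary of the token tree?*

**Contributions.** We let an advisor inspect the entire tree and send any $m$ bits to the drafter. Let $X$ be the number of tokens produced in the iteration, and let $D=\mu_{CE}-\mu$. For deterministic trees with $P\ge m$ nodes, Theorem 1 gives

$$\sup \mathbb E[X]=\frac{\log m}{\mu}+\frac{\log (P/m)}{\mu_{CE}}+O(1)=\frac{\log\big(P\,m^{D/\mu}\big)}{\mu_{CE}}+O(1).$$

The two rates of Pankratov and Alistarh are the endpoints $m=1$ and $m=P$. For random trees with $K$ leaves and arbitrary lossless verification, Theorem 2 gives

$$\sup \mathbb E[X]=\frac{\log m}{\mu}+\frac{\log K}{D}+O(1)=\frac{\log\big(K\,m^{D/\mu}\big)}{D}+O(1).$$

In particular, a single sampled chain, however long, yields at most $\log(m)/\mu+O(1)$ tokens. The logarithmic speed limit therefore survives randomization, with the drafter's knowledge in place of the verifier's capacity.

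Both results come from a *horizon* for advice. Once the probability of the sampled continuation falls below $1/m$, the message carries at most one nat about all remaining tokens together (Lemma 1). An explicit code describes the target almost perfectly up to that point. Theorem 3 shows that the optimal loss rises from $\mu$ to $\mu_{CE}$ along a Gaussian profile around the horizon. Theorem 4 extends the deterministic bound to complete runs, for drafters that have no side signals but remember every message.

## 2 Related Work

**Limits of Speculative Decoding.** The closest work is Pankratov and Alistarh (2025), from which we take the token tree, the cost model and the use of the spine walk. Kobus and Gündüz (2025) relate draft trees to Tunstall codes and channel simulation. Pan (2026) proves the cross-entropy rate for a given drafter on dependent text, with a finer expansion when the distributions are fixed. Zeng and Zanette (2026) reveal the verifier's random draws to the drafter, which our stochastic model allows. In these works the drafter's information is given rather than optimized.

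The appendix of PanoSpec (2026) asks what one extra bit can do for a drafter. It shows that, depending on the instance, the gain can be zero or half the proposal length. We determine the value of the best $m$ bits, jointly with the verification budget.

**Information Bounds.** Lemma 1 adapts the standard argument for the index problem in one-way communication: a short message says little about most of many independent objects (Kremer et al., 1999; Nayak, 1999). The term $\log(K)/D$ reflects the familiar fact that about $e^{\mathrm{KL}}$ proposals are needed to simulate one sample (Harsha et al., 2010; Chatterjee and Diaconis, 2018). Our contribution is the dependence on $m$ and the way it combines with capacity.

**Constructions.** Our code divides a budget among children in proportion to their weights, as in the tree layouts of Demaine et al. (2004). Our stochastic verifier is block verification (Sun et al., 2025), started from a reduced weight.

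## 3 Model

Logarithms are natural. The vocabulary $\mathcal V$ is finite. Nodes are finite strings over $\mathcal V$, the root $r$ is the empty string, $|v|$ is the depth of $v$, and $u\preceq v$ means that $u$ is a prefix of $v$. A *draft tree* $T$ is a finite prefix-closed set containing $r$. Its *frontier* $\partial T$ consists of the nodes outside $T$ whose parent is in $T$.

**Definition 1 (Token Tree).** Each node $v$ carries the target's next-token distribution $\beta_v$ and a *signal* $s_v$, which represents what the drafter can compute unaided. We write $\mathcal U=(s,\beta)$ for the whole array. The unaided prediction at $v$ is $q_v=\mathbb E[\beta_v\mid s_v]$.

For a family $a=(a_v)$ of next-token distributions, $a(v\mid u)$ is the product of the transition probabilities from $u$ to $v$, and $a(v)=a(v\mid r)$. For the family $\beta$ we write $p(v\mid u)$ and $p(v)$.

**Assumption 1 (I.i.d. Nodes).** The pairs $(s_v,\beta_v)$ are i.i.d. The quantities

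$$\mu=\mathbb E\Big[-\sum_x\beta_r(x)\log\beta_r(x)\Big],\qquad \mu_{CE}=\mathbb E\Big[-\sum_x\beta_r(x)\log q_r(x)\Big]$$

satisfy $\mu>0$ and $D=\mu_{CE}-\mu>0$.

Constants in $O(\cdot)$ depend only on $\mathcal V$ and the law of $(s_r,\beta_r)$.

The *text* is a path $v_0=r$, $v_{n+1}=v_nx_n$, with $x_n$ drawn from $\beta_{v_n}$. Averaged over $\mathcal U$, the triples $(s_{v_n},\beta_{v_n},x_n)$ are i.i.d. They form the spine of the branching random walk. Let $\mathcal F_n$ be generated by the triples with index less than $n$. The variables $-\log\beta_{v_n}(x_n)$ and $-\log q_{v_n}(x_n)$ have means $\mu$ and $\mu_{CE}$. Their second moments are finite, because $\mathcal V$ is finite and $x_n$ has law $q_{v_n}$ given the signal at $v_n$.

### 3.1 Information Model

Only verifier calls cost time.

**Definition 2 (Advice).** An *$m$-bit message*, for $m\ge1$, is a possibly randomized function $M$ of $\mathcal U$ with values in $\{0,1\}^m$. It is computed before the text is sampled, so the text has law $p$ given $(\mathcal U,M)$.

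**Definition 3 (Drafters).**

- A *deterministic drafter* computes from $(s,M)$ a draft tree $T$ with at most $P$ nodes. The iteration produces $X=\min\{n:v_n\notin T\}$ tokens.
- A *stochastic drafter* computes from $(s,M)$ and independent coins a draft tree $T$ with at most $K$ leaves. The verifier, which may see the coins, emits a node $w$ whose parent is in $T$, and $X=|w|$. The scheme must be *lossless*: given $(\mathcal U,M)$, extending $w$ by fresh samples from the target gives a path with law $p$. This path is the text.

Our upper bounds use only $I(M;\beta\mid s)\le m$, in nats. They therefore also cover prefix-free messages of mean length $m$ and noisy real-valued features with this mutual information.

We use two standard inequalities. By Ville's inequality, a nonnegative supermartingale started at $1$ ever exceeds $e^x$ with probability at most $e^{-x}$. By the Donsker–Varadhan inequality,

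$$\mathbb E_{\mathbb P}[G]\le \mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}[e^G].\tag{1}$$

The random walk estimates we need are in Lemma A of the appendix.

### 3.2 The Horizon of a Message

**No message sees past the horizon.** For $\theta\in(0,1]$, let $z_\theta$ be the first text node with $p(z_\theta)<\theta$.

**Lemma 1 (Horizon).** *Let $\mathbb P$ be the joint law of $s$, $M$, $z_\theta$ and the text. Let $\mathbb Q$ keep the law of $(s,M,z_\theta)$ but continue the text from $z_\theta$ by sampling from $q$. Then $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\theta m$.*

*Proof.* The set $\mathcal N=\{v:p(v)\ge\theta\}$ is almost surely finite, since $\mathbb E\sum_vp(v)^2=\sum_n(\mathbb E\sum_x\beta_r(x)^2)^n<\infty$. Let $\mathcal G$ be generated by $s$, $\mathcal N$ and $(\beta_v)_{v\in\mathcal N}$. It determines $p(z)$ for each $z\in\partial\mathcal N$.

Whether $\mathcal N$ equals a given tree depends only on the distributions inside that tree. Hence, given $\mathcal G$, the arrays $\beta^z=(\beta_v)_{v\succeq z}$ for $z\in\partial\mathcal N$ are independent, and each has its law given $s$. Let $J_z$ be the divergence of the law of $\beta^z$ given $(\mathcal G,M)$ from that law. Divergence from a product measure is superadditive, so

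$$\mathbb E\sum_{z\in\partial\mathcal N}J_z\le I(M;\beta\mid\mathcal G)\le I(M;\beta\mid s)\le m .$$

Given $(\mathcal G,M)$, the event $z_\theta=z$ has probability $p(z)<\theta$ and is independent of $\beta^z$. Sampling a path from $\beta^z$ turns the posterior into the true law of the continuation, and turns the law given $s$ into $q(\cdot\mid z)$. By data processing,

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\mathbb E\sum_zp(z)J_z\le\theta m.\qquad\square$$

We call $z=z_{1/m}$ the *horizon* and write $h=|z|$. This is a stopping time of the spine, and Lemma A(a) gives

$$\mathbb E[h]\le\frac{\log m}{\mu}+O(1).\tag{2}$$

**Lemma 2.** *Let $a$ be a family of next-token distributions determined by $(s,M)$. There are $\xi_1,\xi_2\ge0$ with $\mathbb E[\xi_1]\le1$ and $\mathbb E[\xi_2]\le4$ such that $a(v_n)\le e^{\xi_1}p(v_n)$ for all $n$, and*

$$a(v_n)\le e^{\xi_1+\xi_2}\,p(z)\,q(v_n\mid z)\qquad\text{for all }n\ge h.\tag{3}$$

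*Proof.* Set

$$\xi_1=\sup_{n\ge0}\log\frac{a(v_n)}{p(v_n)},\qquad \xi_2=\sup_{n\ge h}\log\frac{a(v_n\mid z)}{q(v_n\mid z)}.$$

The first ratio is a supermartingale given $(\mathcal U,M)$, so $\mathbb E[\xi_1]\le1$ by Ville's inequality. The second is a supermartingale under $\mathbb Q$, so $\mathbb E_{\mathbb Q}[e^{\xi_2/2}]\le2$. Lemma 1 and (1) give $\mathbb E[\xi_2]\le2(1+\log2)<4$. $\square$

**A code that reaches the horizon.** Put $\ell_b=\lceil|\mathcal V|\sqrt b\,\rceil$. Fix a constant $B\ge\max(16,D^{-2})$ such that $|\mathcal V|\lceil\log_2(\ell_b+1)\rceil\le\sqrt b$ for all $b\ge B$. Starting from $b_r=m$, we define budgets $b_v$ and predictions $\tilde q_v$ as follows.

- If $b_v\ge B$, then $v$ is *informed*. The message lists the integers $\lceil \ell_{b_v}\beta_v(x)\rceil$ for $x\in\mathcal V$, using at most $\sqrt{b_v}$ bits. Normalizing these integers gives $\tilde q_v$. The children receive $b_{vx}=(b_v-\sqrt{b_v})\,\tilde q_v(x)$.
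- If $b_v<B$, nothing is sent, $\tilde q_v=q_v$, and the children receive $0$.

Informed nodes are listed in breadth-first order, so the drafter can recompute the budgets while it reads. The integers listed for $v$ sum to at most $\ell_{b_v}+|\mathcal V|$. Hence at every informed node,

$$\tilde q_v(x)\ge\beta_v(x)\,e^{-1/\sqrt{b_v}}.\tag{4}$$

We will allocate verifier slots by the same rule, so we analyze it for any initial budget. Let $\rho=\mathbb E[\max_x\beta_r(x)]$, which is less than $1$ because $\mu>0$.

**Lemma 3.** *Fix $c_r\ge1$. Let $c_{vx}=(c_v-\sqrt{c_v})\tilde q_v(x)$ if $c_v\ge B$, and $c_{vx}=0$ otherwise. Then*

$$\sum_{v:\,c_v\ge B}\sqrt{c_v}\le c_r,\qquad \mathbb E[c_{v_{n+1}}\mid\mathcal F_n]\le\rho\,c_{v_n},\qquad \mathbb E\sum_{n:\,c_{v_n}\ge B}c_{v_n}^{-1/4}\le\frac4{1-\rho}.$$

*Proof.* A node with $c_v\ge B$ keeps $\sqrt{c_v}$ and passes on the rest, which proves the first bound.

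The budget $c_{v_n}$ is $\mathcal F_n$-measurable. The variable $t_n=\tilde q_{v_n}(x_n)$ has $\mathbb E[t_n\mid\mathcal F_n]\le\rho$, since $\sum_x\beta_v(x)\tilde q_v(x)\le\max_x\beta_v(x)$. This proves the second bound.

The sequence $y_n=\min(1,c_{v_n}^{-1/4})$ is nondecreasing. When $c_{v_n}\ge B$ we have $y_n\le1/2$, and therefore

$$y_{n+1}\ge\min(1,y_nt_n^{-1/4})\ge y_n+y_n(1-t_n)/4.$$

The sum of $y_n(1-t_n)$ over these $n$ is thus at most $4$. Taking expectations proves the third bound. $\square$

In particular, the message fits in $m$ bits. The informed text nodes form an initial segment $v_0,\dots,v_{\eta-1}$, where $\eta\le m$ is a stopping time. Let $\Gamma=\sum_{n<\eta}b_{v_n}^{-1/2}$. Lemma 3 gives $\mathbb E[\Gamma]=O(1)$. From (4) and $1-y\ge e^{-2y}$ on $[0,1/2]$,

$$b_{v_n}\ge m\,p(v_n)\,e^{-3\Gamma}\qquad\text{for }n\le\eta.\tag{5}$$

Since $b_{v_\eta}<B$, Wald's identity yields

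$$\mathbb E[\eta]\ge\frac{\log m}{\mu}-O(1).\tag{6}$$

### 3.3 The Bounds for Deterministic Trees

**Theorem 1 (Deterministic Drafting with Advice).** *Let $1\le m\le P$. Under Assumption 1, the supremum of $\mathbb E[X]$ over $m$-bit messages and deterministic drafters with $P$ nodes is*

$$\frac{\log m}{\mu}+\frac{\log(P/m)}{\mu_{CE}}+O(1).$$

*For $m\ge P$ it is $\log(P)/\mu+O(1)$.*

*Proof. Upper bound.* Choose a uniformly random leaf of $T$ and extend it to an infinite path in a fixed way. Let the family $a$ generate the law of this path given $(s,M)$. Then $a(v)\ge1/P$ for every $v\in T$.

Let $m\le P$ and $\tau=(X-1-h)^+$, so that $X\le1+h+\tau$. If $\tau>0$, then $v_{h+\tau}\in T$. Combining (3) with $p(z)<1/m$ gives

$$-\log q(v_{h+\tau}\mid z)\le\log(P/m)+\xi_1+\xi_2.$$

This also holds when $\tau=0$. Since $h$ is a stopping time, $-\log q(v_{h+n}\mid z)$ is a random walk in $n$ with drift $\mu_{CE}$. Lemma A(b), which does not require $\tau$ to be a stopping time, gives $\mathbb E[\tau]\le\log(P/m)/\mu_{CE}+O(1)$. Adding (2) proves the bound.

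For every $m$, Lemma 2 also gives $-\log p(v_{X-1})\le\log P+\xi_1$. Lemma A(b) then gives $\mathbb E[X]\le\log(P)/\mu+O(1)$.

*Lower bound.* We may assume $m\le P$ and $P\ge B$. Use the code above, apply Lemma 3 with $c_r=P$, and draft $T=\{v:c_v\ge B\}$. This tree has at most $P$ nodes. By induction $c_v\ge b_v$, so $X\ge\eta$.

The time $X$ is a bounded stopping time with $c_{v_X}<B$. By Lemma 3, (4) and Wald's identity,

$$\log\frac PB\le\mathbb E[-\log\tilde q(v_X)]+2\,\mathbb E\sum_{n<X}c_{v_n}^{-1/2}\le\mu\,\mathbb E[\eta]+\mu_{CE}\,\mathbb E[X-\eta]+O(1).$$

Thus $\mu_{CE}\mathbb E[X]\ge\log P+D\,\mathbb E[\eta]-O(1)$. Now apply (6) and the identity $D/(\mu\mu_{CE})=1/\mu-1/\mu_{CE}$. $\square$

For $m<B$ the code sends nothing, so the case $m=1$ also gives the optimum without advice.

### 3.4 The Bounds for Stochastic Drafting

We first construct a verifier for one chain that succeeds with a prescribed probability. Let $\Lambda(v)=p(v)/\tilde q(v)$. Almost surely $\tilde q(v)>0$ whenever $p(v)>0$. For $j\ge1$ and an independent standard exponential variable $E$, define

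$$\tau_j=\min\{n:\Lambda(v_n)>j\,e^{E}\}.$$

**Lemma 4.** *Draw a chain with $L$ nodes, including the root, from $\tilde q$. There is a verifier that reads $\beta$ only on this chain and, given $\mathcal U$, succeeds with probability exactly $1/j$. On success, it emits a node distributed as $v_{\min(\tau_j,L)}$.*

*Proof.* Put

$$f(v)=\frac{p(v)}{\max\big(j,\ \max_{u\preceq v}\Lambda(u)\big)}$$

if $|v|<L$ and $p(v)>0$, and put $f(v)=0$ otherwise. Then $f(r)=1/j$ and $f(v)\le\tilde q(v)$. Also $g(vx):=f(v)\beta_v(x)-f(vx)$ is nonnegative.

Scan the chain from its last node toward the root. On reaching $v$, stop and emit $vx$ with probability

$$\frac{g(vx)}{\tilde q(v)-\sum_yf(vy)},$$

where $0/0=0$. The numerators sum to $f(v)-\sum_yf(vy)$, so these probabilities sum to at most one.

We claim that $f(v)$ is the probability that the chain contains $v$ and the scan stops at or below $v$. This follows by backward induction on depth. If it holds for the children of $v$, the scan reaches $v$ with probability $\tilde q(v)-\sum_yf(vy)$. It therefore emits $vx$ with probability $g(vx)$, and summing over $x$ proves the claim at $v$. At the root, the claim gives success probability $1/j$.

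Finally, $\Pr[v_n=v,\ \min(\tau_j,L)>n\mid\mathcal U]=jf(v)$ for $|v|=n$. Hence $v_{\min(\tau_j,L)}$ equals $vx$ with probability $jg(vx)$, as required. $\square$

**Theorem 2 (Stochastic Drafting with Advice).** *Let $m,K\ge1$. Under Assumption 1, the supremum of $\mathbb E[X]$ over $m$-bit messages and lossless schemes with $K$ leaves is*

$$\frac{\log m}{\mu}+\frac{\log K}{D}+O(1).$$

*This value is attained by $K$ independent chains of length $O(\log(2mK))$.*

*Proof. Upper bound.* Define $a$ as in Theorem 1, averaging also over the drafter's coins. Then $\Pr[v\in T\mid\mathcal U,M]\le Ka(v)$. Let

$$\xi_3=\max_{v\in T}\ \log^+\frac{p(v)}{Ka(v)}.$$

Fix $(\mathcal U,M)$ and $x\ge0$. The minimal nodes with $p(v)>Ka(v)e^x$ form an antichain, so their $p$-values sum to at most $1$. The tree contains one of them with probability at most $\sum Ka(v)\le e^{-x}$. Hence $\mathbb E[\xi_3]\le1$.

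Let $\tau=(X-1-h)^+$. If $\tau>0$, then $v_{h+\tau}\in T$, and (3) gives

$$\log\frac{p(v_{h+\tau}\mid z)}{q(v_{h+\tau}\mid z)}\le\log K+\xi_1+\xi_2+\xi_3.$$

This also holds when $\tau=0$. The left side is a random walk with drift $D$, evaluated at time $\tau$. Lemma A(b) and (2) complete the bound.

*Lower bound.* Draft $K$ independent chains with $L$ nodes from $\tilde q$. Apply Lemma 4 to them in turn, with $j=K,K-1,\dots,1$, and stop at the first success. The successful value $J$ is uniform on $\{1,\dots,K\}$ and independent of $\mathcal U$. In particular, $\mathbb E[\log J]\ge\log K-1$. The output is distributed as the text at a randomized stopping time, so the scheme is lossless.

Fix $j\le K$ and write $\tau=\tau_j$. It remains to show that

$$\mathbb E[\min(\tau,L)]\ge\frac{\log m}{\mu}+\frac{\log j}{D}-O(1).$$

First, truncation at $L$ costs only a constant. Let $\rho_1=\mathbb E\sum_x\sqrt{\beta_r(x)q_r(x)}$, which is less than $1$ because $D>0$. The process $\Lambda(v_n)^{-1/2}$ is a supermartingale, and each step after $\eta$ multiplies its mean by $\rho_1$. Markov's inequality, Lemma 3 and $\mathbb E[e^{E/2}]=2$ give

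$$\Pr[\tau>2t]\le\Pr[\eta>t]+\Pr[\Lambda(v_{\eta+t})\le Ke^E]\le m\rho^t+2\sqrt K\rho_1^t.$$

So $\tau$ has finite mean, and $\mathbb E[(\tau-L)^+]=O(1)$ for a suitable $L=O(\log(2mK))$.

Second, (4) and Wald's identity give

$$\log j\le\mathbb E[\log\Lambda(v_\tau)]\le\mathbb E[\Gamma]+D\,\mathbb E[(\tau-\eta)^+].$$

Third, by (4), the event $\tau\le n<\eta$ requires $E<\sum_{i<n}b_{v_i}^{-1/2}$. Lemma 3 gives

$$\Pr[\eta>i+t\mid\mathcal F_i]\le\min(1,b_{v_i}\rho^t)\le(b_{v_i}\rho^t)^{1/4}.$$

Using $\Pr[E<y]\le y$, we obtain

$$\mathbb E[(\eta-\tau)^+]\le\mathbb E\sum_{i<n<\eta}b_{v_i}^{-1/2}\le\frac{1}{1-\rho^{1/4}}\,\mathbb E\sum_{i<\eta}b_{v_i}^{-1/4}=O(1).$$

Since $\tau=\eta+(\tau-\eta)^+-(\eta-\tau)^+$, these three estimates and (6) prove the claim. $\square$

A tree with $P$ nodes has at most $P$ leaves, and our construction uses at most $KL$ nodes. If nodes rather than leaves are charged, the formula therefore holds with $K=P$ and error $O(\log\log(3mP))$, provided $P\ge C\log(2m)$ for a large constant $C$.

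### 3.5 The Limit Profile

The horizon is also visible in the drafter's loss. Let $\mathcal L_n(m)$ be the infimum of $\mathbb E[-\log a_{v_n}(x_n)]$ over $m$-bit messages and families $a$ determined by $(s,M)$. This is the best cross-entropy $n$ tokens after the message was sent. Let $\sigma^2$ be the variance of $-\log\beta_r(x_0)$, and let $\Phi$ be the standard normal distribution function.

**Theorem 3 (Loss at Depth $n$).** *Under Assumption 1, suppose that $\sigma>0$, $m\to\infty$ and $(n\mu-\log m)/(\sigma\sqrt n)\to t\in\mathbb R$. Then*

$$\mathcal L_n(m)\to\mu+D\,\Phi(t).$$

*The code of Section 3.2 attains this limit for every $t$.*

*Proof.* Fix $y\ge B$, put $\theta=1/(my)$, and let $F=\{p(v_n)<\theta\}$. This event lies in $\mathcal F_n$, and $\Pr[F]\to\Phi(t)$ by the central limit theorem.

By Gibbs' inequality, the complement of $F$ contributes at least $\mu(1-\Pr[F])$ to the loss. The event $F$ contributes $\mu_{CE}\Pr[F]-\mathbb E[G]$, where

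$$G=\mathbf 1_F\log\frac{a_{v_n}(x_n)}{q_{v_n}(x_n)}.$$

Since $F=\{n\ge|z_\theta|\}$, we have $\mathbb E_{\mathbb Q}[e^G]\le1$. Lemma 1 and (1) give $\mathbb E[G]\le1/y$. Hence $\liminf\mathcal L_n(m)\ge\mu+D\Phi(t)-1/y$.

Now take $a=\tilde q$. Given $\mathcal F_n$, the expected loss is $\mu_{CE}$ at an uninformed node. At an informed node it is at most $\mu+b_{v_n}^{-1/2}$, which is at most $\mu_{CE}$ because $B\ge D^{-2}$. By (5), the event $mp(v_n)e^{-3\Gamma}\ge y$ implies $\eta>n$ and $b_{v_n}\ge y$. Its probability tends to $1-\Phi(t)$, because $\mathbb E[\Gamma]=O(1)$. The limit superior of the loss is therefore at most $\mu+D\Phi(t)+y^{-1/2}$. Let $y\to\infty$ in both bounds. $\square$

### 3.6 The Bound for a Drafter with Memory

Over a long run, iterations need not be independent. The drafter may store old messages. The advisor may save bits for favorable moments, or steer iterations toward favorable roots. We show that these strategies together gain only $O(1)$ tokens per iteration.

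In this section the signals are constant, so $q_v=q=\mathbb E[\beta_r]$. This is the basic model of Pankratov and Alistarh. We discard tokens with $q(x)=0$.

Iteration $k$ starts at a text node $r_k$, with $r_1=r$. The advisor sends a message $M_k$ from a prefix-free set, chosen using $\mathcal U$ and the past. The drafter sees the history $H_k=(r_1,M_1,\dots,r_k,M_k)$ and builds a tree $T_k$ rooted at $r_k$ with at most $P$ nodes. The text leaves $T_k$ at $r_{k+1}$. Let $R$ be the number of iterations needed to produce at least $N$ tokens. No messages are sent afterward. We require only the average constraint

$$\mathbb E\sum_{k\le R}|M_k|\le m\,\mathbb E[R].$$

**Assigning nodes to iterations.** For $k\le R$ and $v\succeq r_k$, write $p_k(v)=p(v\mid r_k)$. Call $v$ *far* in iteration $k$ if $p_k(v)<1/m$. Define two sets:

- $A_k'$ consists of the far nodes in $T_k$.
- $A_k''$ consists of the far nodes $v$ with $v\succeq w$ and $p(v\mid w)\ge1/m$ for some $w\in\partial T_k$.

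The sets $A_k=A_k'\cup A_k''$ are pairwise disjoint. Indeed, if $v\in A_k$ and $v\succeq r_l$ with $l>k$, then $p_l(v)\ge p(v\mid r_{k+1})\ge1/m$.

Order the nodes breadth-first, and let $\beta_{<v}$ collect the distributions at nodes before $v$. The $\sigma$-field $\mathcal G_k(v)$ generated by $(H_k,\beta_{<v})$ determines $p_k(v)$ and whether $v$ lies in $A_k'$ or $A_k''$. Let $\kappa_k(v)$ be the divergence of the law of $\beta_v$ given $\mathcal G_k(v)$ from its prior law.

**Lemma 5.** $\ \mathbb E\sum_{k\le R}\sum_{v\in A_k}\kappa_k(v)\le m\,\mathbb E[R]$.

*Proof.* Define $\kappa_k^-(v)$ in the same way, omitting $M_k$ from the conditioning. Given $(H_{k-1},r_k,\beta_{<v})$, the difference $\kappa_k(v)-\kappa_k^-(v)$ has nonnegative conditional mean. Its unconditional mean is $I(\beta_v;M_k\mid H_{k-1},r_k,\beta_{<v})$.

Let $F_k$ be the event that $k\le R$, $v\succeq r_k$ and $v\notin A_1\cup\dots\cup A_{k-1}$. These events decrease in $k$, and $F_k$ is determined by $(H_{k-1},r_k,\beta_{<v})$. On $F_k$, the likelihood of $r_k$ given $(\mathcal U,H_{k-1})$ involves only strict ancestors of $v$. Thus $\kappa_k^-(v)=\kappa_{k-1}(v)$ on $F_k$, where $\kappa_0(v)=0$. Telescoping gives

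$$\sum_k\mathbf 1\{v\in A_k\}\,\kappa_k(v)\le\sum_k\mathbf 1_{F_k}\big(\kappa_k(v)-\kappa_k^-(v)\big).$$

Take expectations, drop the indicators on the right, and sum over $v$. By the chain rule, the result is at most the sum over $k$ of the conditional entropy of $M_k$ given $(H_{k-1},r_k)$. This is at most the expected total message length. $\square$

Write $\langle g\rangle=\mathbb E\sum_{k\le R}\sum_{v\in A_k}p_k(v)\,g_{k,v}$. This is the expected sum of $g$ over the text nodes in the sets $A_k$.

For $k\le R+1$, let $z_k$ be the first text node below $r_k$ with $p(z_k\mid r_k)<1/m$. The text nodes in $A_k$ are exactly those from $z_k$ up to, but excluding, $z_{k+1}$. Hence

$$N\le\mathbb E|z_{R+1}|=\mathbb E|z_1|+\langle1\rangle.\tag{7}$$

These quantities are finite, since $|r_{R+1}|\le N+P$.

The next lemma says that these nodes behave like fresh samples, up to a constant error per iteration. Let $\gamma=1-\mathbb E\sum_x\beta_r(x)^2>0$.

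**Lemma 6.** *Let $f_{k,v}$ be a function from distributions to $[0,C]$, chosen $\mathcal G_k(v)$-measurably. Let $\bar f_{k,v}$ be its mean under the prior law of $\beta_v$. Then $|\langle f(\beta)-\bar f\rangle|\le C\,\mathbb E[R]/\gamma$.*

*Proof.* Take $C=1$, and let $Z=\langle m\,p_k(v)\rangle\le\langle1\rangle$. Pinsker's inequality, Cauchy–Schwarz and Lemma 5 give

$$|\langle f(\beta)-\bar f\rangle|\le\big\langle\sqrt{\kappa/2}\big\rangle\le\sqrt{Z\,\mathbb E[R]/2}.\tag{8}$$

To bound $Z$, apply (8) to $f_{k,v}(\beta)=m\,p_k(v)\big(1-\sum_x\beta(x)^2\big)$, which lies in $[0,1]$ on far nodes. Here

$$p_k(v)f_{k,v}(\beta_v)=m\Big(p_k(v)^2-\sum_xp_k(vx)^2\Big).$$

Summed over all far nodes of iteration $k$, these nonnegative terms telescope to at most $m\sum_up_k(u)^2\le1$, where $u$ ranges over the minimal far nodes. So $\langle f(\beta)\rangle\le\mathbb E[R]$, while $\langle\bar f\rangle=\gamma Z$. Thus $\gamma Z\le\mathbb E[R]+\sqrt{Z\,\mathbb E[R]/2}$, which forces $Z\le2\mathbb E[R]/\gamma^2$. Substitute this into (8). $\square$

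**Theorem 4 (Runtime with Memory).** *Suppose Assumption 1 holds with constant signals, and let $1\le m\le P$. For every $N$, every deterministic drafter with memory and average message length at most $m$ satisfies*

$$N\le(\mathbb E[R]+1)\Big(\frac{\log m}{\mu}+\frac{\log(P/m)}{\mu_{CE}}+O(1)\Big).$$

*Repeating the memoryless scheme of Theorem 1 attains this rate as $N\to\infty$.*

*Proof.* By (2) and (7), it suffices to bound $\langle\mathbf 1_{A''}\rangle$ and $\langle\mathbf 1_{A'}\rangle$.

*Nodes in $A''$.* Let $U(t)=\sum_{n\ge0}\Pr[-\log p(v_n)\le t]$ be the renewal function of the spine. For $y\ge0$, the Markov property and Lemma A(a) give

$$0\le U(t)-U(t-y)\le U(y)\le y/\mu+O(1).$$

For $v\in A_k''$ below $w\in\partial T_k$, put $t_v=\log(m\,p(v\mid w))\in[0,\log m]$ and

$$f_{k,v}(\beta)=\sum_x\beta(x)\big(U(t_v)-U(t_v+\log\beta(x))\big).$$

Put $f=0$ on $A_k'$. This function is bounded by $\log|\mathcal V|/\mu+O(1)$, and the renewal equation gives $\bar f=\mathbf 1_{A''}$. Along the text, the differences of $U$ telescope to at most $U(\log m)$ for each $k$. Lemma 6 gives

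$$\langle\mathbf 1_{A''}\rangle\le\mathbb E[R]\Big(\frac{\log m}{\mu}+O(1)\Big).$$

*Nodes in $A'$.* Apply Lemma 6 to the bounded function $-\sum_x\beta(x)\log q(x)$ on $A_k'$. This gives

$$\mu_{CE}\langle\mathbf 1_{A'}\rangle\le\mathbb E\sum_{k\le R}\mathbf 1\{z_k\in T_k\}\big(-\log q(r_{k+1}\mid z_k)\big)+O(\mathbb E[R]).$$

Let $a$ generate the path from $r_k$ to a uniformly random node of $\partial T_k$. Then $a(r_{k+1}\mid r_k)\ge1/(P|\mathcal V|)$. When $z_k\in T_k$, the inequality $p_k(z_k)<1/m$ implies

$$-\log q(r_{k+1}\mid z_k)\le\log\frac{P|\mathcal V|}{m}+\log\frac{a(z_k\mid r_k)}{p_k(z_k)}+\log\frac{a(r_{k+1}\mid z_k)}{q(r_{k+1}\mid z_k)}.$$

Given $(\mathcal U,H_k)$, the second term contributes at most $\sum_ua(u\mid r_k)\le1$ in expectation, where $u$ ranges over the minimal far nodes in $T_k$.

The third terms contribute $\big\langle\mathbf 1_{A'}\sum_x\beta_v(x)\log(a_v(x)/q(x))\big\rangle$ in total. Let $\hat\beta_v=\mathbb E[\beta_v\mid\mathcal G_k(v)]$. Given $\mathcal G_k(v)$, the inner sum has mean at most $\mathrm{KL}(\hat\beta_v\|q)$, which is at most $\kappa_k(v)$ by data processing. Since $p_k(v)<1/m$, Lemma 5 bounds the total by $\mathbb E[R]$. Therefore

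$$\langle\mathbf 1_{A'}\rangle\le\mathbb E[R]\Big(\frac{\log(P/m)}{\mu_{CE}}+O(1)\Big),$$

and the inequality follows.

In the scheme of Theorem 1, $X$ is a stopping time of the spine. Repeating the scheme therefore gives i.i.d. iteration lengths, and $N/\mathbb E[R]\to\mathbb E[X]$ by the elementary renewal theorem. $\square$

## 4 Discussion

Theorems 1 and 2 give the same exchange rate between the two resources: on the logarithmic scale, advice is worth $D/\mu$ times as much as capacity. They differ in when the benefit ends. A deterministic drafter needs $\Theta(P)$ bits to come within a constant of the full-knowledge optimum, and further bits add only a constant. A stochastic drafter keeps improving as long as its chains are long enough, but the advice it needs grows exponentially in the number of tokens gained.

For a sense of scale, Pankratov and Alistarh report a mean of $\mu=0.683$ for Llama 3.1 8B. A vector of 4096 sixteen-bit numbers has $m=2^{16}$, which puts the horizon near 16 tokens. Doubling the vector moves the horizon by about one token. These figures only evaluate the leading term; we ran no experiments.

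The logarithm is the price of sending advice before the text is sampled. An advisor who knew the verifier's future draws could simply spell out $\Omega(m)$ tokens. Without them, it must divide its bits among about $e^{\mu n}$ plausible continuations of length $n$.

## 5 Limitations

**Independence.** Assumption 1 treats the part of the target that the drafter cannot compute as fresh at every node. In a real model, one feature may be informative about many branches, and advice may then be worth more.

**What Counts as Advice.** If a drafter can consult the target's cache while drafting, $m$ must count everything it is able to consult.

**Scope of the Bounds.** Theorems 1 and 2 concern an iteration from a fresh root. We prove the upper bound for complete runs only for deterministic drafters with constant signals. The additive constants are not determined. Those in the upper bounds of Theorems 1 and 2 depend only on the first two moments of the spine increments, while those in our constructions and in Theorem 4 also depend on the vocabulary.

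## A Random walk bounds

**Lemma A.** *Let $W_n$ be a random walk from $0$ whose i.i.d. steps have mean $d>0$ and second moment $d_2<\infty$. Let $c\ge0$.*

*(a) The time $\nu=\min\{n:W_n>c\}$ satisfies $\mathbb E[\nu]\le c/d+d_2/d^2$.*

*(b) Let $\tau$ be a random index and $\xi\ge0$ a random variable, both arbitrarily dependent on the walk. If $W_\tau\le c+\xi$, then*

$$\mathbb E[\tau]\le\frac{c+2\mathbb E[\xi]}{d}+\frac{3d_2}{d^2}.$$

*Proof.* Lorden (1970) proved that $\mathbb E[W_\nu-c]\le d_2/d$. Part (a) follows from Wald's identity.

For (b), let $Y=\sup_{k\ge0}\big(kd/2-(W_{\nu+k}-W_\nu)\big)$. Kingman (1962) proved that a walk with drift $-\delta<0$ and step variance $\varsigma^2$ has expected supremum at most $\varsigma^2/(2\delta)$. Hence $\mathbb E[Y]\le d_2/d$. If $\tau\ge\nu$, then

$$c+\xi\ge W_\tau\ge c+(\tau-\nu)d/2-Y.$$

In all cases, therefore, $\tau\le\nu+2(\xi+Y)/d$. Take expectations and apply (a). $\square$
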